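\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\CB}{\emph{C-Balance}}
\newcommand{\DCB}{\emph{DC-Balance}}
\newcommand{\E}{\mathcal{E}}

\title{Fair Multi-Stage Assignment:\\A Bisection Perspective}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of the convergence theorem of Vibulan, Dhamal, and Jain for fair multi-stage assignment. In this problem, $n$ agents receive node-disjoint paths through a fully connected $K$-stage graph with edge weights in $[0,M]$, and envy is the largest difference between two path costs. For $\alpha>0$ and initial envy $\E>(2+\alpha)M$, the theorem says that the \DCB\ algorithm brings the envy to at most $(2+\alpha)M$ within $\lfloor n/2\rfloor p$ swaps, where $p=\lceil\log_2\frac{\E-2M}{\alpha M}\rceil$. We replace the original six-case analysis and its recurrence by one observation: if the range of costs is trimmed by $M$ at each end, the remaining interval is confined to one of its halves between any two swaps of the same agent. The proof is self-contained and gives the exact bound. A short additional argument improves the bound to $np/3+n/6$, and we exhibit runs with $np/3$ swaps whenever $3$ divides $n$.
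\end{abstract}

\section{Introduction}

Many production and delivery processes consist of consecutive stages, each offering several workstations. A fully connected multi-stage (FCMS) graph describes such a process. Its nodes are the workstations, and a weighted edge gives the cost of moving from a workstation to one in the next stage. Every agent needs a path through all the stages, and no workstation may be shared. The cheapest assignment can put nearly all of the cost on one agent, so it is natural to ask how quickly it can be made fair.

Vibulan, Dhamal, and Jain~\cite{VDJ} answered this question with the Dynamic Cost-Balance (\DCB) algorithm, in which the most expensive and the cheapest path repeatedly swap their tails. Their main theorem \cite[Theorem~7]{VDJ} bounds the number of swaps needed to reach envy at most $(2+\alpha)M$, where $M$ is the largest edge weight. Their guarantee on the cost of fairness ($CoF$) follows from it. The constant $2$ cannot be lowered in general \cite[Theorem~4]{VDJ}.

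We show that the theorem is a statement about bisecting an interval. Call the range of costs, trimmed by $M$ at both ends, the \emph{core}. An agent leaves a swap with a cost within $M$ of the center of the core. The agent can be selected again only when that cost is more than $M$ away from every point of the core. By then the core, which only shrinks, must have lost its old center, and hence half of its length.

\subsection*{Our Contributions and Results}

Consider $n\ge2$ agents, nonnegative edge weights, $\alpha>0$, and a minimum cost solution $S^*$ with envy $\E(S^*)>(2+\alpha)M$; for smaller envy the algorithm does nothing. Put
\begin{equation}\label{eq:p}
p=\left\lceil\log_2\left(\frac{\E(S^*)-2M}{\alpha M}\right)\right\rceil .
\end{equation}
\begin{itemize}
\item We give a short proof, relying on no earlier result, of the guarantees of~\cite{VDJ}:
\begin{itemize}
\item A swap puts both new costs within $M$ of the mean of the old ones [Lemma~\ref{lem:swap}].
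\item \DCB\ makes at most $\lfloor n/2\rfloor p$ swaps [Theorem~\ref{thm:main}].
\item Its $CoF$ is $O(n\log(K/\alpha))$ [Corollary~\ref{cor:cof}].
\end{itemize}
\item As a supplement, we lower the bound to $np/3+n/6$. When $3$ divides $n$, this is optimal up to the term $n/6$ [Theorem~\ref{thm:sharp}].
\end{itemize}

\section{Related Work}

The closest work is~\cite{VDJ}, which contains the only earlier proof of Theorem~\ref{thm:main} that we know. That proof uses a two-agent envy bound (Theorem~3 there) and a swap estimate obtained from four chains of inequalities (Lemma~6 and Appendix~B there). It divides the run into rounds and maintains the set of agents adjusted in each round. It then treats six cases, according to which of the two extreme agents have been adjusted and in which order, and solves a recurrence for the envy.

We owe two ingredients to that proof: the swap estimate, of which Lemma~\ref{lem:swap} is an equivalent form with a shorter proof, and the idea of counting $\lfloor n/2\rfloor$ disjoint pairs per halving. Our contribution is the bisection argument that connects them. It follows one agent rather than the extreme pair. It therefore does not matter whether that agent has the highest or the lowest cost, or what has happened to its partner. The cases, the adjusted sets, the separate two-agent bound, and the recurrence are all dispensed with.

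Related averaging processes have been studied outside fair assignment. Halving a range of values by moving to midpoints is a familiar idea in approximate consensus; see, for example,~\cite{FNS}. Chatterjee, Diaconis, Sly, and Zhang~\cite{CDSZ} analyze the averaging of random pairs. Prompted by a question of McKay, Moulton~\cite{Mou} announced sharp asymptotic bounds for repeatedly averaging the two furthest points of a Euclidean set. We know this work only through its abstract, and claim no novelty for the exact averaging process that underlies our lower bound example. In contrast to exact averaging, a swap may miss the midpoint by $M$ and may change the total cost.

\section{Preliminaries}

We use the model of~\cite{VDJ}. A balanced FCMS (BFCMS) graph has disjoint stages $V_1,\dots,V_K$ with $n\ge2$ nodes each, and an edge between every two nodes in consecutive stages. Edge weights are nonnegative, and the largest is $M>0$. A \emph{solution} gives the $n$ agents node-disjoint paths, each visiting one node of $V_1,\dots,V_K$ in this order.

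\begin{definition}[Cost and Envy]
The cost of a path, and of its agent, is the total weight of its edges. The cost $C(S)$ of a solution $S$ is the sum of its path costs. If the highest and lowest path costs are $H$ and $L$, the envy of $S$ is $\E(S)=H-L$.
\end{definition}

\begin{definition}[Cost of Fairness]
An algorithm that returns $S$ has $CoF=C(S)/C(S^*)$, where $S^*$ is a minimum cost solution.
\end{definition}

\begin{definition}[Core]
The core of a solution with $H-L>2M$ is the open interval $(L+M,\,H-M)$.
\end{definition}

The core has center $(H+L)/2$ and length $\E(S)-2M$. Each of its points is at distance more than $M$ from both $L$ and $H$. Inside $O(\cdot)$, logarithms are understood to be at least~$1$.

\section{Fair Assignment}

We first describe one swap and then count the swaps. Both algorithms are those of~\cite{VDJ}.

\subsection{Cost-Balance for Two Agents}

Let $P$ and $Q$ be paths of a solution with costs $H$ and $L$, where $\epsilon=H-L>2M$. Let $d_j$ be the cost of $P$ up to stage $j$ minus the cost of $Q$ up to stage $j$, so that $d_1=0$ and $d_K=\epsilon$. The Cost-Balance (\CB) algorithm finds the first stage $i$ with $d_i>\epsilon/2$, and the two agents exchange their nodes in stages $i,\dots,K$. This \emph{swap} produces another solution, in which only the two edges between stages $i-1$ and $i$ are new.

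\begin{lemma}\label{lem:swap}
After the swap, both new costs lie in $[\mu-M,\,\mu+M]$, where $\mu=(H+L)/2$.
\end{lemma}

\begin{proof}
Deleting the edges between stages $i-1$ and $i$ cuts $P$ into a head and a tail of costs $a,b$, and $Q$ into a head and a tail of costs $a',b'$. By the choice of $i$, both $a-a'=d_{i-1}$ and $b-b'=\epsilon-d_i$ are at most $\epsilon/2$. Hence each $y\in\{a+b',\,a'+b\}$ satisfies
\[
\mu-M=H-M-\frac{\epsilon}{2}\;\le\; a+b-\frac{\epsilon}{2}\;\le\; y\;\le\; a'+b'+\frac{\epsilon}{2}\;\le\; L+\frac{\epsilon}{2}=\mu .
\]
Each new cost is such a $y$ plus one edge weight, which lies in $[0,M]$.
\end{proof}

\subsection{Dynamic Cost-Balance for \texorpdfstring{$n$}{n} Agents}

\DCB\ starts from $S^*$. While the envy exceeds $(2+\alpha)M$, it applies \CB\ to an agent of highest cost and an agent of lowest cost, breaking ties arbitrarily.

\begin{theorem}[{\cite[Theorem~7]{VDJ}}]\label{thm:main}
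Let $\alpha>0$ and $\E(S^*)>(2+\alpha)M$. Then \DCB\ reaches envy at most $(2+\alpha)M$ after at most
\[
\left\lfloor\frac n2\right\rfloor p=\left\lfloor\frac n2\right\rfloor\left\lceil\log_2\left(\frac{\E(S^*)-2M}{\alpha M}\right)\right\rceil
\]
swaps. This number is $O(n\log(K/\alpha))$.
\end{theorem}

\begin{proof}
Let $J_t$ be the core just before swap $t$, and let $g_t$ be its length. A swap occurs only when the envy exceeds $2M$, so by Lemma~\ref{lem:swap} the new costs lie between the old extremes. Thus $J_1\supseteq J_2\supseteq\cdots$.

Suppose that an agent takes part in swap $s$ and next in swap $t$. Its cost in between is within $M$ of the center of $J_s$, by Lemma~\ref{lem:swap}. The same cost is extreme just before swap $t$, so it is more than $M$ away from every point of $J_t$. Therefore $J_t$ is a subinterval of $J_s$ that misses the center of $J_s$, and
\begin{equation}\label{eq:half}
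g_t\le g_s/2 .
\end{equation}

Say that swap $t$ has \emph{level} $\ell$ if $g_1/2^{\ell}<g_t\le g_1/2^{\ell-1}$. Every swap has $g_t>\alpha M\ge g_1/2^p$, so its level is one of $1,\dots,p$. By \eqref{eq:half}, swaps of the same level share no agent. Each level thus contains at most $\lfloor n/2\rfloor$ swaps, as required. The asymptotic form follows from $\E(S^*)\le(K-1)M$.
\end{proof}

The guarantee on cost follows as in~\cite{VDJ}.

\begin{corollary}[{\cite[Theorem~8]{VDJ}}]\label{cor:cof}
Under the assumptions of Theorem~\ref{thm:main}, \DCB\ has
\[
CoF\le 1+\frac{2M\lfloor n/2\rfloor p}{C(S^*)}=O\left(n\log\frac K\alpha\right).
\]
\end{corollary}

\begin{proof}
A swap replaces two edges, so it adds at most $2M$ to the total cost. Apply Theorem~\ref{thm:main}, and note that $C(S^*)\ge\E(S^*)>2M$.
\end{proof}

\subsection{A Note on the Tightness of the Swap Bound}

The proof of the main theorem is now complete. In~\cite{VDJ}, the quantity $\lfloor n/2\rfloor p$ is called the worst-case number of swaps, and is proved as an upper bound. Comparing adjacent levels shows how far it is from being attained.

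\begin{theorem}\label{thm:sharp}
\textup{(a)} Under the assumptions of Theorem~\ref{thm:main}, \DCB\ makes at most $np/3+n/6$ swaps.

\textup{(b)} For every positive multiple $n$ of $3$ and every integer $p\ge1$, there are a BFCMS graph, a minimum cost solution $S^*$, and $\alpha>0$ satisfying \eqref{eq:p} for which \DCB\ makes exactly $np/3$ swaps.
\end{theorem}

Appendix~\ref{app:sharp} contains the proof. In particular, Theorem~\ref{thm:main} is exact for $n=3$, while the best constant in front of $np$, as $p$ grows, is $1/3$.

\subsection{Extension to General FCMS Graphs}

A swap only redistributes nodes that are already in use, and our upper bounds never use the number of nodes in a stage. Theorem~\ref{thm:main}, Corollary~\ref{cor:cof}, and Theorem~\ref{thm:sharp}(a) therefore hold unchanged when each stage has at least $n$ nodes. The two bounds on the number of swaps also hold for any starting solution in place of $S^*$, since its optimality plays no role in their proofs.

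\section{Conclusion}

This paper derived the convergence of \DCB\ from one fact: between two swaps of the same agent, the core shrinks into one of its halves. This accounts for each part of the bound. The offset $2M$ is the trimming, the logarithm counts bisections, and $\lfloor n/2\rfloor$ counts disjoint pairs of agents.

The counting uses nothing about the graph beyond Lemma~\ref{lem:swap}. It would therefore carry over to any constrained assignment problem in which the two extreme agents can be brought within $M$ of their mean cost without affecting the others. Finding such problems is a natural next step.

\appendix

\section{Proof of Theorem~\ref{thm:sharp}}\label{app:sharp}

\begin{proof}[Proof of (a)]
Keep the notation from the proof of Theorem~\ref{thm:main}, and let $\mu_t$ be the center of $J_t$. We claim that every swap $t$ of level $\ell+1$, where $\ell\ge1$, involves an agent that took part in no swap of level $\ell$.

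Suppose instead that its two agents took part in swaps $r$ and $s$ of level $\ell$, respectively, where $r=s$ is allowed. By \eqref{eq:half}, levels strictly increase along the swaps of an agent, so these were their last swaps before $t$. By Lemma~\ref{lem:swap}, their costs just before swap $t$ differ by at most $|\mu_r-\mu_s|+2M$. The centers of two nested intervals differ by at most half the difference of their lengths. Hence
\[
g_t\le|\mu_r-\mu_s|\le\frac{|g_r-g_s|}{2}<\frac{g_1}{2^{\ell+1}},
\]
which is impossible for a swap of level $\ell+1$. This proves the claim.

Let $T_\ell$ be the number of swaps of level $\ell$, with $T_{p+1}=0$, and let $T=\sum_\ell T_\ell$. Since swaps of one level share no agent, the claim gives $2T_\ell+T_{\ell+1}\le n$. Summing over $\ell=1,\dots,p$ yields $3T-T_1\le np$. As $T_1\le n/2$, we obtain $T\le np/3+n/6$.
\end{proof}

\begin{proof}[Proof of (b)]
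Let $n=3m$, $K=2^{p+1}+1$, and $\alpha=2-2^{1-p}$. In every stage, label $m$ nodes with $0$ and $2m$ nodes with $1$. As in the hardness reductions of~\cite{VDJ}, let the weight of an edge be the label of its endpoint in the later stage. Then $M=1$, and all solutions have the same total cost. Take for $S^*$ a solution in which the labels are constant along each path. It has $m$ paths of cost $0$ and $2m$ paths of cost $2^{p+1}$. Since $(2^{p+1}-2)/\alpha=2^p$, equation \eqref{eq:p} holds. The stopping threshold $2+\alpha$ lies in $[3,4)$.

Suppose that $m$ agents share one cost, the other $2m$ share another, and the difference $\epsilon\ge4$ is an even integer. In a swap between these groups, the integers $d_j$ change by at most $1$ per stage, so $d_{i-1}=\epsilon/2$. Costs are sums of labels, so the new costs are $L+d_{i-1}$ and $H-d_{i-1}$, and both equal $(H+L)/2$. After exactly $m$ swaps, $2m$ agents have this cost and $m$ agents retain an old extreme cost. This is the same configuration with difference $\epsilon/2$.

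The algorithm therefore makes $m$ swaps at each of the $p$ envy values $2^{p+1},2^p,\dots,4$, and stops at envy $2$. The total is $mp=np/3$.
\end{proof}

\end{document}
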